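\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{Theo}{Theorem}
\newtheorem{Prop}{Proposition}
\newtheorem{lem}{Lemma}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cov}{\operatorname{cov}}
\newcommand{\ns}{\|\rho\|_{\rm short}}
\newcommand{\nl}{\|\rho\|_{\rm long}}

\begin{document}

\title{Alias-free spectral estimation for a Gaussian process observed at signal-dependent times with a refractory period}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Heartbeats, neuronal spikes and detector events are separated by a minimal duration. If such times are independent of a stationary Gaussian process, the values taken at these times do not identify its spectral density. We show that this obstruction disappears when the process drives the observation times. Consider a renewal scheme with a refractory period, whose hazard is multiplied by a monotone function of the current value of the process. A single record determines the spectral density at all frequencies if and only if this function is not constant. The mechanism may be unknown, the process need not be band-limited, and the mesh does not tend to zero. When the mechanism is known, we also find the exact minimax rate. For spectral densities with $\beta$ derivatives, all of order $|\xi|^{-2H-1}$ at infinity, the minimax mean integrated squared error over a period of length $T$ is of order $T^{-2\beta/(2\beta+1)}+T^{-(4H+1)/(4H+4)}$. For large $H$, observing the whole path would not improve this rate.
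\end{abstract}

\section{Introduction}
In physiology, neuroscience and anemometry, a signal is often recorded at instants that the experimenter does not choose. These instants commonly have two features. Each observation is followed by a refractory period, or dead time, during which no other can occur. Moreover, observations are more frequent for some values of the signal than for others.

The heart rate study of Bardet and Bertrand (2008) shows both features. Two heartbeats are between $0.25$ and $2$ seconds apart, which rules out Masry's classical conditions for avoiding aliasing. Bardet and Bertrand therefore let the mesh of the observations tend to zero, and they obtain a consistent wavelet estimator of the spectral density. They also assume that the times are independent of the signal. A longer recording, however, does not bring heartbeats closer together, and the signal of interest is the one that sets their pace. One would like to know whether the spectrum can be recovered without either idealization.

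The known results are discouraging. Srivastava and Sengupta (2010) proved that no stationary scheme with a minimal duration $d>0$ is alias-free if it is independent of the signal. The covariance at lags between $0$ and $d$ then has no effect on the data.

We prove that dropping \emph{both} idealizations makes the problem solvable. If the signal modulates the hazard of the next observation, the absence of an observation carries information about the path. This information concerns instants arbitrarily close to the next observed value, so it involves the missing lags. The difficulty is to separate it from the selection effect of all the earlier observations, which depends on the same unknown lags.

Theorem~\ref{th:id} shows that one record determines the spectral density, together with the sampling mechanism. Theorem~\ref{th:rate} gives the minimax rate of estimation, with matching upper and lower bounds. The refractory period turns out to cost one differentiation on the interval of missing lags.

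Section~\ref{sec:pb} describes the model and earlier work. Section~\ref{sec:main} states the results, and Section~\ref{sec:ex} gives two examples. All proofs are in the Appendix.

\section{Description of the problem}\label{sec:pb}
Let $X=\{X(t),t\in\R\}$ be a centered stationary Gaussian process with continuous paths and covariance
\[
r(t)=\int_\R e^{it\xi}f(\xi)\,d\xi ,\qquad 0<r(0)<\infty .
\]
The spectral density $f$ is even and non-negative. The observation times are $0=t_0<t_1<\cdots$, and the durations are $L_k=t_k-t_{k-1}$. We call $(t_k,X(t_k))_{k\ge0}$ the \emph{record}. An estimator at horizon $T$ uses the part of the record with $t_k\le T$. Fix $d>0$ and $D\in(2d,\infty]$.

\medskip\noindent\textbf{Assumption R.} \emph{For all $k\ge1$ and $a\ge0$,
\begin{equation}\label{eq:model}
\mathbb{P}(L_k>a\mid X,t_1,\dots,t_{k-1})=\one_{a<D}\,\exp\Big(-\int_0^a h(s)\,\phi\big(X(t_{k-1}+s)\big)\,ds\Big),
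\end{equation}
where:
\begin{itemize}
\item $h$ vanishes outside $[d,D)$; on $[d,D)$ it is positive and $C^1$, with $h$, $1/h$ and $h'$ bounded; it is normalized by $h(d)=1$;
\item $\phi:\R\to(0,\infty)$ is $C^4$, and $\phi$, $1/\phi$ and the first four derivatives of $\phi$ are bounded.
\end{itemize}}

\subsection*{Comments on the observation scheme}
\begin{enumerate}
\item Equation (\ref{eq:model}) defines a modulated renewal process in the sense of Cox (1972). Kass and Ventura (2001) use hazards of this product form for spike trains, and Barbieri \emph{et al.} (2005) model heartbeats through their hazard. If $D=\infty$ and $h=\one_{[d,\infty)}$, the times form a Cox process seen through a counter with dead time $d$.
\item All durations lie in $[d,D]$. If $D<\infty$, an observation is forced after a silence of length $D$. The values $d=0.25$ and $D=2$ are allowed. Nothing in the scheme depends on $T$, and the number of observations is of order $T$.
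\item If $\phi$ is constant, the times form a renewal process independent of $X$. Otherwise $L_k$ depends on values of $X$ that are never observed.
\item The hazard jumps at the end of the refractory period. Our proofs use this jump.
\end{enumerate}

\subsection*{Aliasing and minimal durations, state of the art}
For times independent of $X$, alias-free sampling goes back to Shapiro and Silverman (1960). Masry (1978) and Lii and Masry (1994) estimate $f$ when pairs of observations occur at almost every lag, and the rate $T^{-2/5}$ is reached for twice differentiable spectra. Under a minimal duration, Srivastava and Sengupta (2010) prove the impossibility result quoted above, and Srivastava and Sengupta (2013) construct an estimator for band-limited processes. Geoga and Beckman (2025) treat arbitrary locations, with an aliasing bias governed by the spectral mass beyond a cut-off. Bardet and Bertrand (2008) remove the aliasing bias by shrinking all the durations.

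Dead time has also been studied for particular instruments. Vannucci and Teich (1981) compute count statistics when it is short compared with the fluctuations of the intensity. Buchhave \emph{et al.} (2014) describe how it distorts spectral estimates, and Jorgensen and Johnson (2026) obtain efficiency bounds for periodic detection probabilities. Lazar (2004) reconstructs band-limited signals from an integrate-and-fire neuron with a refractory period.

In geostatistics, signal-dependent sampling is called preferential and is treated as a source of bias (Diggle \emph{et al.}, 2010). The preprint arXiv:2511.03158 proves consistency of variogram estimators under a preferential design, with no minimal spacing. We know of no earlier identification theorem or minimax rate for spectra of unbounded support under a fixed refractory period.

\subsection*{Selection by large values and by short durations}
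We remove the selection effect in two ways. Lags $t\ge d$ are read from pairs of observations with large values. The selection factor is bounded above and below, so it does not affect Gaussian tails. This is related to identification at infinity in selection models (Chamberlain, 1986).

Lags $t<d$ are read from the duration that follows a \emph{burst}, by which we mean a run of nearly minimal durations. During a burst the scheme is almost always refractory, so it hardly depends on the unobserved path. The next duration then obeys a Volterra equation for $r$, up to a small error.

The weights used below are inverse intensities, as in Lin \emph{et al.} (2004).

\section{Main results}\label{sec:main}
We first treat identification, then define the estimator, and finally give its rate.

\subsection{Identification from a single record}
Dependence on the past observations is not enough to avoid aliasing. The following statement is a direct extension of the argument of Srivastava and Sengupta (2010).

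\begin{Prop}\label{pr:alias}
Consider any scheme with $L_k\ge d$ in which the conditional law of $L_k$, given $X$ and the earlier times, is a fixed function of $(t_j,X(t_j))_{j<k}$. Then the law of the record depends on $r$ only through $r(0)$ and the restriction of $r$ to $[d,\infty)$.
\end{Prop}

For instance, the covariances $(1-|t|/a)_+$ with $0<a\le d$ all give the same law. This applies to (\ref{eq:model}) when $\phi$ is constant. For every other monotone $\phi$ the conclusion is reversed.

\begin{Theo}\label{th:id}
Let $(f_0,h_0,\phi_0)$ and $(f_1,h_1,\phi_1)$ be two models satisfying Assumption R, with $\phi_0$ monotone and not constant. Then either the two laws of the record are mutually singular, or
\[
h_0=h_1,\qquad \phi_0=\phi_1,\qquad f_0=f_1\ \text{ almost everywhere on }\R .
\]
\end{Theo}

The proof shows that the long-run averages of a single record determine $(f,h,\phi)$. No smoothness of $f$ is assumed, and long memory is allowed.

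\subsection{A nonparametric estimator of the spectral density}
From now on $h$ and $\phi$ are known, as the law of the times is in Masry's theory. Fix an integer $\beta\ge2$ and numbers $H,M>0$.

\medskip\noindent\textbf{Assumption F($\beta,H,M$).} \emph{The spectral density is $C^\beta$, and $|f^{(j)}(\xi)|\le M(1+|\xi|)^{-2H-1}$ for $0\le j\le\beta$ and $\xi\in\R$.}
\medskip

Let $\cF$ be the class of such densities; we use the same letter for the class of their covariances. As in Bardet and Bertrand (2008), $H$ measures the regularity of the paths. Put
\[
\sigma=2H+\tfrac12,\qquad \varepsilon_T=\max\big(T^{-\beta/(2\beta+1)},\,T^{-\sigma/(2\sigma+3)}\big).
\]

Fix $\delta>0$ with $2d+3\delta<D$. Fix a smooth function $0\le\zeta\le1$ with compact support in $(d,D)$, equal to $1$ on $[d+\delta,2d+2\delta]$. The estimator has four tuning constants, none of which depends on $T$: a real $\Lambda\ge1$, a real $\eta\in(0,d)$, and integers $m,n_*\ge1$. Define the weights
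\[
V_k=\frac{\one_{L_k<D}}{h(L_k)\phi(X(t_k))},\qquad
W_k=V_{k-m}\,\zeta(L_{k-m})\prod_{i=k-m+1}^k\frac{V_i\,\one_{L_i\le d+\eta}}{\eta},
\]
with the convention $0/0=0$. Thus $W_k$ vanishes unless $t_k$ ends a burst of length $m$. With $T'=\lfloor T/2\rfloor$, set
\begin{align*}
\widehat\mu&=\frac1{T'}\sum_{t_k\le T'}V_ke^{\Lambda X(t_k)},&
\widehat q(\psi)&=\frac1{T'}\sum_{t_j\le T',\ k>j}V_jV_ke^{\Lambda(X(t_j)+X(t_k))}\psi(t_k-t_j),\\
\widehat p&=\frac1{T'}\sum_{t_k\le T'}W_k,&
\widehat g(\psi)&=\frac1{T'}\sum_{t_k\le T'}W_k\,\frac{\psi(L_{k+1}-d)}{h(L_{k+1})}.
\end{align*}
The sums run over the indices for which the weights are defined. The test function $\psi$ is supported in $[d,T/2]$ for $\widehat q$ and in $[0,d]$ for $\widehat g$. As $T\to\infty$, these statistics converge to limits $\mu_r$, $\int q_r\psi$, $p_r$ and $\int g_r\psi$, which are given in (\ref{eq:mq}) and (\ref{eq:pg}).

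We now choose the test functions. Let $J$ be the least integer with $2^J\ge\varepsilon_T^{-1/\beta}$. Cut $[0,d]$ into $\lceil\varepsilon_T^{-1/\sigma}\rceil$ equal cells. For $0\le j<J$, cut $[2^jd,2^{j+1}d]$ into cells of length $d/n_j$, where
\[
n_j=\big\lceil n_*2^{2\beta(J-j)/\sigma}\big\rceil .
\]
On a cell $I=[a,b]$, take the $L^2(I)$-orthonormal Legendre polynomials of degree at most $\lfloor\sigma\rfloor$, and multiply them by $w_I(t)=(t-a)(b-t)/(b-a)^2$. Call the resulting functions $\psi_{I,i}$. Form the finite vector
\[
\Psi(r)=\Big(2^{J/2}\mu_r,\ \ p_r,\ \ \big(\textstyle\int q_r\psi_{I,i}\big)_{I\subset[d,2^Jd],\,i},\ \ \big(\int g_r\psi'_{I,i}\big)_{I\subset[0,d],\,i}\Big),
\]
and let $\widehat\Psi$ be its empirical counterpart. We write $|\cdot|$ for the Euclidean norm.

Choose a sequence in $\cF$ whose image under $\Psi$ is dense in $\Psi(\cF)$. The estimator $\widehat f_T$ is the first term whose covariance $\widehat r$ satisfies
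\begin{equation}\label{eq:est}
|\Psi(\widehat r)-\widehat\Psi|\le\inf_{r\in\cF}|\Psi(r)-\widehat\Psi|+\varepsilon_T .
\end{equation}
The map $\Psi$ is nonlinear. The main step is the following bound, which holds on the whole class.

\begin{Prop}[Stability]\label{pr:stab}
Suppose that Assumption R holds, that $\phi$ is monotone, and that $\phi'(0)\ne0$. There are constants $\Lambda,\eta,m,n_*$ and $C$, depending only on $h,\phi,\beta,H,M$, such that for all large $T$ and all $r_0,r_1\in\cF$,
\[
\|r_1-r_0\|_{L^2(\R)}\le C\big(|\Psi(r_1)-\Psi(r_0)|+\varepsilon_T\big).
\]
\end{Prop}

\subsection{The optimal rate of convergence}
\begin{Theo}\label{th:rate}
Under the assumptions of Proposition~\ref{pr:stab}, and with its tuning constants, there are $0<c<C<\infty$ such that for all large $T$,
\[
c\,\varepsilon_T^2\ \le\ \inf_{\widetilde f}\,\sup_{f\in\cF}\,\E\int_\R(\widetilde f-f)^2\ \le\ \sup_{f\in\cF}\,\E\int_\R(\widehat f_T-f)^2\ \le\ C\,\varepsilon_T^2 .
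\]
The infimum is over all estimators at horizon $T$, and
\[
\varepsilon_T^2=\max\Big(T^{-\frac{2\beta}{2\beta+1}},\ T^{-\frac{4H+1}{4H+4}}\Big).
\]
\end{Theo}

\begin{rem}
\begin{enumerate}
\item The lower bound $T^{-2\beta/(2\beta+1)}$ also holds when the whole path is observed on $[0,T]$. Hence, for $H\ge(6\beta-1)/4$, the discrete record gives the same rate as the path.
\item The second term is $T^{-2\sigma/(2\sigma+3)}$. This is the usual rate for estimating a function of smoothness $\sigma$ from noisy values of its primitive.
\item For constant $\phi$ the minimax risk does not tend to zero. Indeed, $\cF$ contains distinct covariances that agree at $0$ and on $[d,\infty)$; see (\ref{eq:family}).
\end{enumerate}
\end{rem}

\section{Examples}\label{sec:ex}
\subsection{A weakly modulated counter}
Take $D=\infty$, $h=\one_{[d,\infty)}$ and $\phi=1+\alpha w$, where $w=\tanh$ and $\alpha$ is small. Suppose that $r$ vanishes outside $(-d,d)$. The pairs $(L_k,X(t_k))$ are then independent and identically distributed, as shown at the end of the Appendix. If $\alpha=0$, they reveal only the variance of $X$. If $\alpha\ne0$, expanding (\ref{eq:model}) and using $\E[X(t)w(X(0))]=r(t)\,\E w'(X(0))$ gives, for fixed $u\geq 0$,
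\[
\E\big[X(t_k)\mid L_k=d+u\big]=\alpha\,\E w'(X(0))\Big(r(0)-\int_0^ur(s)\,ds\Big)+O(\alpha^2).
\]
To first order, the regression of the observed value on the preceding duration displays a primitive of the missing covariance. This explains the second term in Theorem~\ref{th:rate}.

\subsection{Twice differentiable spectra}
Table~\ref{tab} gives the rates for $\beta=2$ in terms of the number $n$ of observations. The Ornstein--Uhlenbeck process corresponds to $H=1/2$. The last line concerns a different scheme and a pointwise loss, and is shown only for orientation.

\begin{table}[h]
\centering
\begin{tabular}{|l|c|c|c|c|}
\hline
 & $H=1/2$ & $H=1$ & $H=3/2$ & $H\ge11/4$\\ \hline
Theorem~\ref{th:rate}, fixed mesh & $n^{-1/4}$ & $n^{-5/16}$ & $n^{-7/20}$ & $n^{-2/5}$\\ \hline
Bardet and Bertrand, vanishing mesh & $n^{-6/25}$ & $n^{-4/15}$ & $n^{-4/15}$ & $n^{-4/15}$\\ \hline
\end{tabular}
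\caption{\it Order of the estimation error for $\beta=2$.}\label{tab}
\end{table}

\section*{Conclusion}
A refractory period hides the short lags of a Gaussian process when the observation times ignore the unobserved path. Under Assumption R, any non-constant monotone modulation of the hazard reveals them, and Theorem~\ref{th:rate} gives the exact order of the remaining loss.

Several questions remain open. The rate is proved for a known mechanism; for an unknown one we have proved identification only. The values $X(t_k)$ must be observed, so a record of inter-beat durations alone is not covered. Neither are non-stationary processes with stationary increments, or hazards that rise continuously from zero. Finally, bursts are rare and our constants are large. The estimator establishes the optimal rate, and a practical procedure has still to be designed.

\section*{Appendix}
The letters $c,C$ denote positive constants that may change from line to line. They depend on the mechanism and on the family of covariances under consideration; any other dependence is indicated. For two covariances $r_0,r_1$ we write $\rho=r_1-r_0$ and $r_\theta=r_0+\theta\rho$, and
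\[
\ns=\|\rho\|_{L^2(0,d)},\qquad \nl=|\rho(0)|+\|\rho\|_{L^2(d,\infty)},\qquad \|\rho\|=\ns+\nl .
\]

\subsection*{Construction of the scheme and useful lemmas}
Let $\underline h\le h\le\overline h$ on $[d,D)$ and $\underline\phi\le\phi\le\overline\phi$, with positive bounds. Let $\Pi$ be a unit-rate Poisson process on $\R\times[0,\overline\phi]\times[0,\overline h]$, independent of $X$. The \emph{age} $a_t$ is the time elapsed since the last observation strictly before $t$. Given a path $x=(x_t)$, make an observation at each point $(t,z,z')\in\Pi$ with $z\le\phi(x_t)$ and $z'\le h(a_t)$, and whenever $a_t=D$. For $x=X$ this realizes (\ref{eq:model}).

Call a point \emph{sure} if $z\le\underline\phi$ and $z'\le\underline h$. Just after a sure point the age is less than $d$. Call an interval $[s,s+d+2\delta]$ \emph{regenerating} if it contains exactly two points of $\Pi$, both sure, one in $[s,s+\delta]$ and one in $[s+d+\delta,s+d+2\delta]$. At the second point the age lies in $[d,2d+2\delta)$. That point is therefore an observation, whatever the path and the earlier history.

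Disjoint intervals are regenerating independently, with a fixed positive probability. Hence a period of length $\ell$ contains no regenerating interval with probability at most $Ce^{-c\ell}$. In particular there is a two-sided scheme, started at $-\infty$. For $x=X$ it is stationary, and it coincides with the actual scheme after the first regenerating interval in $(0,\infty)$.

For bounded $\chi$, let $A_{s,t}[\chi](x)$ be the expectation of $\chi(a_t)$ for the scheme driven by $x$ and started with an observation at $s$. Let $A_t[\chi](x)$ be the same quantity for the two-sided scheme. We omit $\chi$ when $\chi=\one_{[d,D)}$.

\begin{lem}\label{lem:A}
\begin{enumerate}
\item Uniformly in $x$, we have $A_t\ge A_t[\zeta]\ge c$, and $A_{s,t}\ge c$ for $t-s\ge d$.
\item As functions of $y=\phi\circ x$, both $A_{s,t}[\chi]$ and $A_t[\chi]$ have derivatives of every order $j\geq 1$, given by kernels $F_j(s_1,\dots,s_j)$. These vanish unless all $s_i\le t$, and
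\[
|F_j(s_1,\dots,s_j)|\le C_j\|\chi\|_\infty\,e^{-c\max_i(t-s_i)} .
\]
For $A_{s,t}[\chi]-A_t[\chi]$ the same bound holds with an extra factor $e^{-c(t-s)}$, and the difference itself is at most $C\|\chi\|_\infty e^{-c(t-s)}$ in absolute value.
\item $\frac d{dt}A_t[\zeta]=A_t[\zeta']-\phi(x_t)A_t[h\zeta]$.
\end{enumerate}
\end{lem}

\begin{proof}
1. Suppose that $[t-d-2\delta,t]$ contains exactly one point of $\Pi$, which is sure and precedes $t-d-\delta$. Then $a_t\in[d+\delta,2d+2\delta]$. This event has a fixed positive probability. If $d\le t-s\le d+2\delta$, use instead the event that $[s,t]$ contains no point.

2. The points with $z\le y_t$ form a Poisson process with intensity $y_t\,dt\,dz'$. The variable $\chi(a_t)$ is a bounded function $\Phi$ of this process, and $\Phi$ does not involve $y$. For finite $s$, the perturbation formula for Poisson processes (Molchanov and Zuyev, 2000; Last and Penrose, 2017, Chapter 19) states that
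\[
\E_{y+k}\Phi=\sum_{j\ge0}\frac1{j!}\int\E_y[\Delta^j\Phi]\prod_{i=1}^jk(s_i)\,ds_i\,dz_i' .
\]
Here $\Delta^j\Phi$ is the iterated difference obtained by adding the points $(s_i,z_i')$. It is bounded by $2^j\|\chi\|_\infty$. It vanishes if a regenerating interval containing no $s_i$ lies between $\min_is_i$ and $t$. This gives the first bound.

For two starting times $s'<s$, the two values of $\Delta^j\Phi$ agree if such an interval lies in $[s,t]$. Combine the two bounds, decrease $c$, and let $s'\to-\infty$.

3. Between observations the age grows at unit speed. Unforced observations occur at rate $h(a_t)\phi(x_t)$ and send $\zeta(a_t)$ to $0$. Forced observations do not change $\zeta(a_t)$, since $\zeta$ vanishes near $0$ and near $D$.
\end{proof}

Put $S(s,t)=\exp\big(-\int_s^th(d+v-s)\phi(x_v)\,dv\big)$. This is the probability of no observation in $[s,t)$ when a refractory period ends at $s$, provided $t-s\le D-d$. Define also
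\[
B_t=\eta^{-m}\int_{[0,\eta]^m}A_{s_0}[\zeta]\prod_{i=1}^mS(s_i-u_i,s_i)\,du_1\cdots du_m,\qquad s_m=t,\quad s_{i-1}=s_i-u_i-d .
\]
The weight $V_k$ cancels the hazard at $t_k$. So, given $X$, in the two-sided scheme the measures $\sum V_k\delta_{t_k}$, $\sum_{j<k}V_jV_k\delta_{(t_j,t_k)}$ and $\sum W_k\delta_{t_k}$ have mean densities $A_t$, $A_sA_{s,t}$ and $B_t$. Consequently
\begin{align}
\mu_r&=\E\big[e^{\Lambda X(0)}A_0\big],& q_r(t)&=\E\big[e^{\Lambda(X(0)+X(t))}A_0A_{0,t}\big],\label{eq:mq}\\
p_r&=\E[B_0],& g_r(u)&=\E\big[B_{-u-d}\,S(-u,0)\,\phi(X(0))\big].\label{eq:pg}
\end{align}

The derivatives in $x$ of all these functionals are finite measures, denoted by $\nabla F(ds)$ and $\nabla^2F(ds,ds')$. For a bounded even Borel function $\rho$, put
\[
\cL_\rho F=\frac12\iint\rho(s-s')\,\nabla^2F(ds,ds').
\]
For the functionals of Lemma~\ref{lem:A}, we have $\nabla F(ds)=\phi'(x_s)F_1(s)\,ds$ and
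\begin{equation}\label{eq:LA}
\cL_\rho F=\frac{\rho(0)}2\int\phi''(x_s)F_1(s)\,ds+\frac12\iint\rho(s-s')\phi'(x_s)\phi'(x_{s'})F_2(s,s')\,ds\,ds' .
\end{equation}

We use two classical Gaussian formulas (see Adler and Taylor, 2007, Chapter 2). If a Gaussian process has mean $b_\theta$ and covariance kernel $k_\theta$, and a dot denotes the derivative in $\theta$, then
\begin{equation}\label{eq:interp}
\partial_\theta\E F=\E\Big[\int\dot b_\theta\,d\nabla F+\frac12\iint\dot k_\theta\,d\nabla^2F\Big].
\end{equation}
If $|\nabla F|\le Z\nu$ and $|\nabla\widetilde F|\le\widetilde Z\widetilde\nu$, with deterministic measures $\nu,\widetilde\nu$ and random variables $Z,\widetilde Z$, the Gaussian covariance identity gives
\begin{equation}\label{eq:cov}
|\cov(F,\widetilde F)|\le\|Z\|_2\|\widetilde Z\|_2\iint|r(s-s')|\,\nu(ds)\,\widetilde\nu(ds').
\end{equation}
Both formulas pass from finite dimension to our functionals by piecewise linear approximation of the path. Lemma~\ref{lem:A} provides the domination and the continuity of the kernels.

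Call a convex family $\cR$ of covariances \emph{admissible} if it is uniformly bounded, equicontinuous, and tends to zero uniformly at infinity. Fix a small $c_0>0$. Say that $F$ has \emph{size $K$ at $t$} if, for all $x$,
\[
|F|\le K\quad\text{and}\quad|\nabla F|\le\nu,\qquad\text{where $\nu$ is deterministic and }\int e^{c_0|s-t|}\nu(ds)\le K .
\]
Put $\omega(\tau)=e^{-c_0\tau/2}+\sup_{r\in\cR}\sup_{|v|\ge\tau/2}|r(v)|$. Let $F$ have size $K$ at $t$, and let $\widetilde F$ have size $\widetilde K$ at $t'$. By (\ref{eq:cov}) and the mean value theorem,
\begin{equation}\label{eq:dec}
|\cov(F,\widetilde F)|\le CK\widetilde K\omega(|t-t'|),\qquad |F(x+\Lambda r(\cdot-t'))-F(x)|\le C\Lambda K\omega(|t-t'|).
\end{equation}
By Lemma~\ref{lem:A}, for a fixed $\chi$ the functional $A_t[\chi]$ has size $C$ at $t$. By (\ref{eq:LA}) and the Cauchy--Schwarz inequality, $\cL_\rho A_t[\chi]$ and $\int\rho(s-t)\nabla A_t[\chi](ds)$ have size $C\|\rho\|$ at $t$.

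The class $\cF$ is admissible. For this class $\omega(\tau)\le C(1+\tau)^{-2}$, because $t^2r(t)=-\int e^{it\xi}f''(\xi)\,d\xi$.

\begin{lem}[Long lags]\label{lem:long}
For $r\in\cF$ and $t\ge d$, write
\[
\log\mu_r=\tfrac12\Lambda^2r(0)+N^0_r,\qquad \log\big(q_r(t)/\mu_r^2\big)=\Lambda^2r(t)+N_r(t).
\]
Then, with $C$ independent of $\Lambda\ge1$, we have $|N^0_r|+|N_r(t)|\le C$ and
\[
|N^0_{r_1}-N^0_{r_0}|+\|N_{r_1}-N_{r_0}\|_{L^2(d,\infty)}\le C\Lambda^{5/4}\|\rho\| .
\]
\end{lem}

\begin{proof}
Write $r^t=r(\cdot-t)$. The Cameron--Martin formula applied to (\ref{eq:mq}) gives $N^0_r=\log a$ and $N_r(t)=\log b-2\log a$, where
\[
a=\E\big[A_0(X+\Lambda r)\big],\qquad b=\E\big[(A_0A_{0,t})(X+\Lambda r+\Lambda r^t)\big].
\]
Both numbers lie in $[c,1]$, which proves the first claim.

Now take $r=r_\theta$. Put $U_t=\cL_\rho A_t+\Lambda\int\rho^t\,d\nabla A_t$, and define $U_{0,t}$ in the same way from $A_{0,t}$. Then $U_t$ has size $C\Lambda\|\rho\|$ at $t$. By (\ref{eq:interp}), $\dot a=\E[U_0(X+\Lambda r)]$, so $|\dot a|\le C\Lambda\|\rho\|$. Likewise,
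\[
\dot b=\E\big[(U_0A_{0,t}+A_0U_{0,t}+Z_t)(X+\Lambda r+\Lambda r^t)\big],
\]
where
\[
Z_t=\iint\rho(s-s')\nabla A_0(ds)\nabla A_{0,t}(ds')+\Lambda A_{0,t}\int\rho^t\,d\nabla A_0+\Lambda A_0\int\rho\,d\nabla A_{0,t}.
\]
Let $\rho^\sharp=e^{-c|\cdot|}*|\rho|$. Lemma~\ref{lem:A} gives
\[
|Z_t|\le C\Lambda\rho^\sharp(t),\qquad |A_{0,t}-A_t|\le Ce^{-ct},\qquad |U_{0,t}-U_t|\le C\Lambda\|\rho\|e^{-ct}.
\]

Let $\omega_\Lambda(t)=\min(1,\Lambda(1+t)^{-2})$. Sizes are unchanged when a fixed function is added to $x$. So if $F$ has size $K$ at $0$ and $\widetilde F$ has size $\widetilde K$ at $t$, then (\ref{eq:dec}) and the trivial bound give
\[
\E\big[(F\widetilde F)(X+\Lambda r+\Lambda r^t)\big]=\E F(X+\Lambda r)\ \E\widetilde F(X+\Lambda r^t)+O\big(K\widetilde K\omega_\Lambda(t)\big).
\]
Apply this to $(A_0,A_t)$, $(U_0,A_t)$ and $(A_0,U_t)$. By stationarity,
\[
b=a^2+O(\omega_\Lambda(t)),\qquad \dot b=2a\dot a+O\big(\Lambda\|\rho\|\omega_\Lambda(t)+\Lambda\rho^\sharp(t)\big).
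\]
Hence $|\dot b/b-2\dot a/a|\le C\Lambda(\|\rho\|\omega_\Lambda(t)+\rho^\sharp(t))$. Finally, $\|\omega_\Lambda\|_2\le C\Lambda^{1/4}$, and $\|\rho^\sharp\|_2\le C\|\rho\|$ by Young's inequality. Integrate over $\theta\in[0,1]$.
\end{proof}

\begin{lem}[Short lags]\label{lem:short}
Let $\phi$ be monotone, and let $\cR$ be an admissible family such that
\begin{equation}\label{eq:pos}
\inf_{r\in\cR}\ \inf_{0\le u\le d}\ \E\big[\phi'(X(0))\phi'(X(u))\big]>0 .
\end{equation}
There are $c,C>0$ with the following property. For every $\epsilon\in(0,1/2)$ one can choose $m$ and $\eta$ so that $p_r\ge c$ and $|g_r'|\le C$ on $\cR$, and so that for all $r_0,r_1\in\cR$ and $0<u<d$,
\begin{equation}\label{eq:volt}
\frac{g'_{r_1}(u)}{p_{r_1}}-\frac{g'_{r_0}(u)}{p_{r_0}}=-\kappa(u)\rho(u)+R(u).
\end{equation}
Here $c\le\kappa\le C$, and
\[
|R(u)|\le C\int_0^u|\rho|+C\epsilon\ns+R^*(u),\qquad \|R^*\|_{L^2(0,d)}\le C_\epsilon\nl .
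\]
\end{lem}

\begin{proof}
\emph{Step 1: factorization.} Let $u_1,\dots,u_m$ be independent and uniform on $[0,\eta]$, and independent of $X$. Put $s_m=-u-d$ and $s_{i-1}=s_i-u_i-d$. Then $p_r=\E[PQ]$ and $g_r(u)=\E[PQG]$, where
\[
P=A_{s_0}[\zeta],\qquad Q=\prod_{i=1}^mS(s_i-u_i,s_i),\qquad G=S(-u,0)\,\phi(x_0).
\]
For each continuous path these factors can be differentiated in $u$:
\begin{align*}
P'&=-A_{s_0}[\zeta']+\phi(x_{s_0})A_{s_0}[h\zeta],\\
Q'&=Q\sum_{i=1}^m\Big\{h(d+u_i)\phi(x_{s_i})-\phi(x_{s_i-u_i})-\int_0^{u_i}h'(d+v)\phi(x_{s_i-u_i+v})\,dv\Big\},\\
G'&=-G\Big\{\phi(x_{-u})+\int_0^uh'(d+v)\phi(x_{v-u})\,dv\Big\}.
\end{align*}
Thus $g_r'=\E[(PQG)']$. Along $r=r_\theta$, formula (\ref{eq:interp}) gives
\[
\partial_\theta g_r'=\E\,\cL_\rho[(PQG)'],\qquad \partial_\theta p_r=\E\,\cL_\rho[PQ].
\]
Split $\cL_\rho=\cL+\cL^*$, where $\cL$ corresponds to $\rho\one_{0<|t|<d}$ and $\cL^*$ to the remainder $\rho^*$ of $\rho$.

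\emph{Step 2: the operator $\cL^*$.} The functional $(PQG)'$ is a finite sum of products. Each product has at most two factors that evaluate $x$ at a point. One is $\phi(x_0)$. The other is $\phi(x_{-u-v})$, where $v\ge0$ depends only on $u_1,\dots,u_m$. This pair contributes $O(|\rho^*(u+v)|)$. Every other contribution is either a multiple of $\rho(0)$, or an integral of $\rho^*$ against a bounded, exponentially decaying density. Therefore
\[
\big\|\E\,\cL^*[(PQG)']\big\|_{L^2(0,d)}+|\E\,\cL^*[PQ]|\le C_m\nl .
\]
By stationarity, $\E P'=0$ for every $r$. So $\E\,\cL_\rho P'=0$, and
\begin{equation}\label{eq:LP}
|\E\,\cL P'|=|\E\,\cL^*P'|\le C\nl .
\end{equation}

\emph{Step 3: choice of $m$ and $\eta$.} The factors $P$, $S(s_i-u_i,s_i)$ and $G$, and their derivatives in $u$, depend on $x$ on the intervals $(-\infty,s_0]$, $[s_i-u_i,s_i]$ and $[-u,0]$ respectively. These intervals are at mutual distances at least $d$. Hence $\cL$ produces no cross terms and acts on the product by the Leibniz rule. Within an interval of length at most $\eta$ it only involves $\int_0^\eta|\rho|$, since each term of $Q'$ has at most one point evaluation. It follows that
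\begin{gather*}
|\cL Q|+|\cL Q'|\le C_m\sqrt\eta\,\ns,\qquad 0\le1-Q\le Cm\eta,\\
\E|Q'|\le Cm\Big(\eta+\sup_{|v|\le\eta}\sqrt{r(0)-r(v)}\Big).
\end{gather*}
Choose $m$ with $\omega(md)\le\epsilon$. Then choose $\eta$ so that these three bounds are at most $\epsilon\ns$, $\epsilon$ and $\epsilon$, uniformly on $\cR$.

\emph{Step 4: the operator $\cL$.} In this step the constants in $O(\cdot)$ do not depend on $m$ or $\eta$. The functionals $P,P'$ have size $C$ at $s_0$, and $\cL P,\cL P'$ have size $C\ns$ at $s_0$. The functionals $G,G'$ have size $C$ at $0$. Since $|s_0|\ge md$, (\ref{eq:dec}) and Step 3 give
\[
p_r=\E P+O(\epsilon),\qquad g_r'=\E P\ \E G'+O(\epsilon).
\]
Also $p_r\ge c$, because $PQ\ge c$. Thus $g_r'/p_r=\E G'+O(\epsilon)$.

The only off-diagonal atoms of $\nabla^2G'$ are at $(0,-u)$ and $(-u,0)$, and $\nabla^2G$ has none. Hence
\[
\cL G=O\Big(\int_0^u|\rho|\Big),\qquad \cL G'=-\rho(u)\,\phi'(x_0)\phi'(x_{-u})S(-u,0)+O\Big(\int_0^u|\rho|\Big).
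\]
Put $\kappa_\theta(u)=p_r^{-1}\,\E\big[PQ\,S(-u,0)\,\phi'(X(0))\phi'(X(-u))\big]$. By monotonicity of $\phi$ and (\ref{eq:pos}), it lies in $[c,C]$. Apply the Leibniz rule, and use (\ref{eq:dec}) on the terms where $\cL$ acts on $P$ or $P'$. This gives
\begin{align*}
\E\,\cL[(PQG)']&=-p_r\kappa_\theta(u)\rho(u)+\E\cL P'\ \E G+\E\cL P\ \E G'+O\Big(\int_0^u|\rho|+\epsilon\ns\Big),\\
\E\,\cL[PQ]&=\E\cL P+O(\epsilon\ns).
\end{align*}
Now use
\[
\partial_\theta(g_r'/p_r)=p_r^{-1}\big\{\partial_\theta g_r'-(g_r'/p_r)\,\partial_\theta p_r\big\}.
\]
The two terms $\E\cL P\ \E G'$, which carry the effect of the past, cancel. Step 2 and (\ref{eq:LP}) give the term $R^*$. Integrating over $\theta$ yields (\ref{eq:volt}) with $\kappa=\int_0^1\kappa_\theta\,d\theta$.
\end{proof}

\subsection*{Proofs of Proposition~\ref{pr:alias} and Theorem~\ref{th:id}}
\begin{proof}[Proof of Proposition~\ref{pr:alias}]
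Let $\mathcal G_k$ be generated by $(t_j,X(t_j))_{j\le k}$. Given $\mathcal G_k$, the time $t_{k+1}$ is independent of $X$. By induction, the law of $X$ given $\mathcal G_k$ is the Gaussian conditional law computed as if $t_0,\dots,t_k$ were deterministic. So the law of $X(t_{k+1})$ given $\mathcal G_k$ and $t_{k+1}$ involves only the numbers $r(t_i-t_j)$. Each of these lags is zero or at least $d$ in absolute value.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:id}]
By the Riemann--Lebesgue lemma $r(t)\to0$, so $X$ is mixing, and so is $(X,\Pi)$. Let $\Phi_k$ be a fixed bounded function of finitely many durations and values around the index $k$. By the ergodic theorem and regeneration, $T^{-1}\sum_{t_k\le T}\Phi_k$ converges almost surely to a constant. We call it the \emph{intensity} of $\Phi_k$.

Suppose that the two laws are not mutually singular. Then all intensities agree in the two models. By monotone convergence, the same holds for non-negative $\Phi_k$.

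\emph{Step 1: long lags.} Let $I\subset[d,\infty)$ be a compact interval of positive length. Consider the intensity of
\[
\sum_{l>k}\one_{L_k<D,\ L_l<D,\ t_l-t_k\in I}\ e^{\Lambda(X(t_k)+X(t_l))}.
\]
By (\ref{eq:mq}) and Lemma~\ref{lem:A}, it lies between two constant multiples of $\int_Ie^{\Lambda^2(r(0)+r(t))}dt$, with constants independent of $\Lambda$. Take logarithms, divide by $\Lambda^2$, and let $\Lambda\to\infty$. This determines $r(0)+\max_Ir$. In the same way, the intensity of $\one_{L_k<D}e^{\Lambda X(t_k)}$ determines $r(0)$. Hence $\nl=0$.

\emph{Step 2: the function $\phi$.} Let $w\ge0$ be continuous, not identically zero, and supported in a compact interval $I$. Consider the intensity of
\[
\eta^{-m}\,\one_{L_k<D}\,\one_{L_{k+1},\dots,L_{k+m}\le d+\eta}\prod_{i=0}^mw(X(t_{k+i})).
\]
Since $h(d)=1$, it converges as $\eta\to0$ to $\E\big[A_0[h]\prod_{i=0}^m(w\phi)(X(id))\big]$. This limit lies between $c(\min_I\phi)^{m+1}Z_m$ and $C(\max_I\phi)^{m+1}Z_m$, where $Z_m=\E\prod_{i=0}^m w(X(id))$.

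By Step 1, $Z_m$ is the same in both models. It is positive, because the existence of a spectral density makes $(X(id))_{0\le i\le m}$ non-degenerate. Taking $(m+1)$-th roots and letting $m\to\infty$ gives $\min_I\phi_0\le\max_I\phi_1$, and symmetrically. Shrinking $I$ gives $\phi_0=\phi_1$.

\emph{Step 3: the function $h$.} In the two-sided scheme, the density of $a_0$ at $a$ is the intensity of $\one_{L_k>a}$. It is positive on $(0,D)$ and is the same in both models. For $I\subset[d,D)$, the intensity of $\one_{L_k\in I}/\phi(X(t_k))$ equals $\E[h(a_0)\one_{a_0\in I}]$. Hence $h_0=h_1$.

\emph{Step 4: short lags.} The segment $\cR=\{r_\theta:0\le\theta\le1\}$ is admissible. The function $\phi'$ has constant sign and is not identically zero, and $(X(0),X(u))$ is non-degenerate for $u\ne0$. So the expectation in (\ref{eq:pos}) is positive. It is continuous in $(\theta,u)$, and therefore (\ref{eq:pos}) holds.

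By Steps 2 and 3, $\widehat p$ and $\widehat g$ are the same statistics in both models. Thus $p_{r_0}=p_{r_1}$ and $g_{r_0}=g_{r_1}$ for all $m$ and $\eta$. Lemma~\ref{lem:short} gives
\[
|\rho(u)|\le C\int_0^u|\rho|+C\epsilon\ns\qquad\text{on }(0,d)
\]
for every $\epsilon\in(0,1/2)$. Let $\epsilon\to0$ and apply Gronwall's lemma. We obtain $r_0=r_1$, and hence $f_0=f_1$ almost everywhere.
\end{proof}

\subsection*{Proof of Proposition~\ref{pr:stab}}
For a cell $I$, let $\|\cdot\|_I$ be the norm of $L^2(I)$. Let $e_I(y)$ be the distance in this norm from $y$ to the polynomials of degree at most $\lfloor\sigma\rfloor$. Put $[y]_I^2=\sum_i(\int y\psi_{I,i})^2$, so that $[y]_I\le\|y\|_I$.

\begin{lem}\label{lem:cell}
\begin{enumerate}
\item If $0<\kappa_-\le\kappa\le\kappa_+$ on $I$, then $\|y\|_I\le C\kappa_-^{-1}\big([\kappa y]_I+\kappa_+e_I(y)\big)$.
\item For $r\in\cF$ we have $\sum_Ie_I(r)^2+\|r\|^2_{L^2(2^Jd,\infty)}\le C\varepsilon_T^2$, with $C$ independent of $n_*$.
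\end{enumerate}
\end{lem}

\begin{proof}
1. Let $y_0$ be the polynomial projection of $y$. By equivalence of norms in finite dimension and scaling,
\[
c\kappa_-\|y_0\|_I^2\le\int_I\kappa w_Iy_0^2\le\big([\kappa y]_I+\kappa_+e_I(y)\big)\|y_0\|_I .
\]
Add $e_I(y)$ to the resulting bound on $\|y_0\|_I$.

2. The Fourier transforms of $r(t)$ and $t^\beta r(t)$ are bounded by $C(1+|\xi|)^{-\sigma-1/2}$. In particular $\|r\|_{L^2(2^Jd,\infty)}\le C2^{-J\beta}\le C\varepsilon_T$.

Let $k=\lfloor\sigma\rfloor+1$, and split either function at a frequency $n\ge1$. The high-frequency part has $L^2$ norm at most $Cn^{-\sigma}$. The low-frequency part and its first $k$ derivatives have $L^2$ norms at most $Cn^{k-\sigma}$. On cells of length $d/n$, Taylor's formula bounds the error of piecewise polynomial approximation by $Cn^{-k}$ times the $L^2$ norm of the $k$-th derivative.

On $[0,d]$ the total error is therefore at most $C\varepsilon_T$. On $[2^jd,2^{j+1}d]$, the function $t^{-\beta}$ and its first $k$ derivatives are $O(2^{-j\beta})$. The error there is at most $C2^{-j\beta}n_j^{-\sigma}\le C2^{-J\beta}2^{-(J-j)\beta}$. Sum over $j$.
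\end{proof}

\begin{proof}[Proof of Proposition~\ref{pr:stab}]
Put $\Delta=|\Psi(r_1)-\Psi(r_0)|+\varepsilon_T$. The variances are bounded on $\cF$, so $(X(0),X(u))$ lies in any fixed neighborhood of the origin with probability bounded below. Since $\phi$ is monotone and $\phi'(0)\ne0$, condition (\ref{eq:pos}) holds for $\cF$.

\emph{Short lags.} Let $y$ be the left side of (\ref{eq:volt}). The functions $\psi_{I,i}$ vanish at the ends of $I$, so $\int g_r'\psi_{I,i}=-\int g_r\psi_{I,i}'$. Since $p_r\ge c$ and $|g_r'|\le C$, we get $\sum_{I\subset[0,d]}[y]_I^2\le C\Delta^2$. By (\ref{eq:volt}) and Lemma~\ref{lem:cell},
\[
\|\rho\|_I\le C\big([y]_I+\|R\|_I+e_I(\rho)\big).
\]
Fix $\Gamma>0$. For large $T$ every cell of $[0,d]$ has length at most $1/\Gamma$. Multiply the inequality by $e^{-\Gamma\min I}$, square, and sum. By Young's inequality, $\|e^{-\Gamma u}\int_0^u|\rho|\|_{L^2(0,d)}\le\Gamma^{-1}\|e^{-\Gamma u}\rho\|_{L^2(0,d)}$. Hence
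\[
\|e^{-\Gamma u}\rho\|_{L^2(0,d)}\le C\big(\Delta+\Gamma^{-1}\|e^{-\Gamma u}\rho\|_{L^2(0,d)}+\epsilon\ns\big)+C_\epsilon\nl ,
\]
where $C$ does not depend on $\Gamma$ or $\epsilon$. Take $\Gamma=2C$, and then $\epsilon$ so small that $2Ce^{\Gamma d}\epsilon\le1/2$. This fixes $m$ and $\eta$, and gives
\begin{equation}\label{eq:s}
\|\rho\|\le C_1(\Delta+\nl),
\end{equation}
with $C_1$ independent of $\Lambda$ and $n_*$.

\emph{Long lags.} Now let $y=q_{r_1}/\mu_{r_1}^2-q_{r_0}/\mu_{r_0}^2$. By Lemma~\ref{lem:long}, $\mu_r$ and $q_r$ are bounded above and below by constants depending on $\Lambda$. The weight $2^{J/2}$ in $\Psi$ then gives $\sum_{I\subset[d,2^Jd]}[y]_I^2\le C_\Lambda\Delta^2$. Moreover,
\[
y=\kappa\,\big\{\rho+\Lambda^{-2}(N_{r_1}-N_{r_0})\big\},\qquad \kappa=\Lambda^2\int_0^1\exp\big(\Lambda^2r_\theta+(1-\theta)N_{r_0}+\theta N_{r_1}\big)\,d\theta .
\]
Given $\Lambda$, choose $n_*$ so that $\Lambda^2r$ oscillates by at most $1$ on each of these cells, for every $r\in\cF$. On each cell we then have $\kappa_-\ge c_\Lambda$ and $\kappa_+/\kappa_-\le C$, with $C$ independent of $\Lambda$. Lemma~\ref{lem:cell} gives
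\[
\|\rho\|_I\le C_\Lambda[y]_I+C\Lambda^{-2}\|N_{r_1}-N_{r_0}\|_I+Ce_I(\rho).
\]
Also $\rho(0)=2\Lambda^{-2}\{\log(\mu_{r_1}/\mu_{r_0})-N^0_{r_1}+N^0_{r_0}\}$. Summing, and using Lemmas~\ref{lem:long} and~\ref{lem:cell},
\begin{equation}\label{eq:l}
\nl\le C_\Lambda\Delta+C_2\Lambda^{-3/4}\|\rho\|,
\end{equation}
with $C_2$ independent of $\Lambda$. Choose $\Lambda$ with $C_1C_2\Lambda^{-3/4}\le1/2$. Then (\ref{eq:s}) and (\ref{eq:l}) give $\|\rho\|\le C\Delta$.
\end{proof}

\subsection*{Proof of Theorem~\ref{th:rate}: upper bound}
The tuning constants are now fixed, and $c,C$ may depend on them.

\begin{lem}\label{lem:var}
Let $|\psi|\le1$. Suppose that $\psi$ is supported in $[0,d]$ for $\widehat g$, and in some $[\tau,\tau+d]\subset[d,T/2]$ for $\widehat q$. Then $\widehat\mu$, $\widehat p$, $\widehat g(\psi)$ and $\widehat q(\psi)$ estimate their limits with mean squared error at most $C/T$, uniformly in $\psi$, $\tau$ and $r\in\cF$.
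\end{lem}

\begin{proof}
Write $T'\widehat q(\psi)=\sum_{i=1}^{T'}Z_i$, where $Z_i$ collects the terms with $t_j\in(i-1,i]$. The variable $Z_i$ is determined by $X$, $\Pi$ and the ages on the two windows $[i-1,i]$ and $[i+\tau-1,i+\tau+d]$. It is bounded by $C$ times the product, over the two windows, of the sums $\sum e^{\Lambda X(t)}$ over the points of $\Pi$. Since $\Pi$ is independent of $X$, we get $\E Z_i^4\le C$.

By regeneration and the Cauchy--Schwarz inequality, passing to the two-sided scheme changes $Z_i$ by at most $Ce^{-ci}$ in $L^2$. We may therefore use the two-sided scheme, for which $\E Z_i=\int q_r\psi$.

For two indices $i,i'$, let $\ell=\min\big(|i-i'|,\big||i-i'|-\tau\big|\big)$. Their windows are at distance at least $\ell-C$. Multiply $Z_i$ by the indicator that each of its windows is preceded, within distance $\ell/3$, by a regenerating interval. Do the same for $Z_{i'}$. This changes them by at most $Ce^{-c\ell}$ in $L^2$. For large $\ell$ the modified variables depend on disjoint parts of $\Pi$, so they are independent given $X$. Hence
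\[
\E|\cov(Z_i,Z_{i'}\mid X)|\le Ce^{-c\ell}.
\]
Next,
\[
\E[Z_i\mid X]=\int_{i-1}^i\int\psi(t)\,e^{\Lambda(X(s)+X(s+t))}A_sA_{s,s+t}\,dt\,ds .
\]
The derivative of the integrand with respect to the path is bounded by $Ce^{\Lambda(X(s)+X(s+t))}(\nu_s+\nu_{s+t})$, where $\nu_v(ds')=\delta_v(ds')+e^{-c|s'-v|}ds'$. So (\ref{eq:cov}) gives
\[
\big|\cov\big(\E[Z_i\mid X],\E[Z_{i'}\mid X]\big)\big|\le C(1+\ell)^{-2}.
\]
Both bounds are summable in $i'$, uniformly in $i$ and $\tau$. This proves the claim for $\widehat q$.

The same argument applies to the other statistics, with a single window of bounded length and $\ell=|i-i'|$. For $\widehat p$ and $\widehat g$, the variable $Z_i$ is bounded and $\E[Z_i\mid X]$ has size $C$ at $i$.
\end{proof}

Consider an interval of length $d$ cut into $n$ cells. Let $\psi$ be the sum of all its functions $\psi_{I,i}$, with independent random signs. Then $|\psi|\le Cn^{1/2}$ and $|\psi'|\le Cn^{3/2}$. Apply Lemma~\ref{lem:var} and average over the signs. The mean squared errors of the $\widehat q(\psi_{I,i})$ on this interval sum to at most $Cn/T$. Those of the $\widehat g(\psi'_{I,i})$ sum to at most $Cn^3/T$. Therefore
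\[
\E|\widehat\Psi-\Psi(r)|^2\le\frac CT\Big(2^J+\sum_{j<J}2^jn_j+\varepsilon_T^{-3/\sigma}\Big).
\]
The middle sum is at most $C2^J$ if $2\beta<\sigma$. Otherwise it is at most $CJ2^{2\beta J/\sigma}\le C\varepsilon_T^{-3/\sigma}$. By the definition of $\varepsilon_T$,
\[
\E|\widehat\Psi-\Psi(r)|^2\le CT^{-1}\big(\varepsilon_T^{-1/\beta}+\varepsilon_T^{-3/\sigma}\big)\le C\varepsilon_T^2 .
\]
By (\ref{eq:est}), $|\Psi(\widehat r)-\Psi(r)|\le2|\widehat\Psi-\Psi(r)|+\varepsilon_T$. Proposition~\ref{pr:stab} and Plancherel's theorem give the upper bound. \qed

\subsection*{Proof of Theorem~\ref{th:rate}: lower bound}
We use the van Trees inequality (Gill and Levit, 1995). Consider a regular model indexed by $\vartheta\in[-1,1]^N$, whose Fisher information matrix has trace at most $\mathcal I$. Under the prior density $\prod_k\cos^2(\pi\vartheta_k/2)$, every estimator satisfies $\E|\widehat\vartheta-\vartheta|^2\ge N^2/(\mathcal I+\pi^2N)$.

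Suppose that $f_\vartheta\in\cF$ is affine in $\vartheta$, with $\|f_\vartheta-f_{\vartheta'}\|_2\ge a|\vartheta-\vartheta'|$. Projecting any estimator on the affine span of this family shows that
\begin{equation}\label{eq:vt}
\text{the minimax risk is at least }ca^2N\quad\text{whenever}\quad\mathcal I\le CN .
\end{equation}

Let $\varphi\ge0$ be smooth, even, not identically zero, and supported in $[-d/2,d/2]$. Let $f_*$ be a small multiple of the convolution of $(1+\xi^2)^{-H-1/2}$ with $|\widehat\varphi|^2$. Then $f_*$ satisfies F($\beta,H,M/2$), and $f_*(\xi)\ge c(1+|\xi|)^{-2H-1}$. Its covariance $r_*$ vanishes outside $(-d,d)$.

\medskip\noindent\textbf{(1) The term $T^{-2\beta/(2\beta+1)}$.} Choose $\xi_0>0$ with $|\widehat\varphi|\ge c$ on $[-\xi_0,\xi_0]$, and a non-zero $\chi\in C_c^\infty(0,1)$. Put
\[
f_\vartheta(\xi)=f_*(\xi)+c_1N^{-\beta}\sum_{k=1}^N\vartheta_k\,\chi\big(N|\xi|/\xi_0-k+1\big).
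\]
For small $c_1$ we have $f_\vartheta\in\cF$ and $f_\vartheta\ge c|\widehat\varphi|^2$. We can take $a^2=cN^{-2\beta-1}$.

The data are a function of $\Pi$ and of the values of $X$ on a finite set $\{\tau_i\}\subset[0,T]$ determined by $\Pi$. This set consists of $0$ and the times of $\Pi$ in $[0,T]$, together with their translates by positive multiples of $D$ that remain in $[0,T]$. It suffices to treat this larger experiment.

Given $\Pi$, the values form a Gaussian vector with covariance matrix $\Sigma$. The information on $\vartheta_k$ is half the squared Hilbert--Schmidt norm of $\Sigma^{-1/2}(\partial_k\Sigma)\Sigma^{-1/2}$. Define $\mathsf Vb=\sum_ib_i\varphi(\cdot-\tau_i)\in L^2(-d,T+d)$. Then $\Sigma\ge c\mathsf V^*\mathsf V$ and $\partial_k\Sigma=\mathsf V^*\mathsf K\mathsf V$, where $\mathsf K$ has kernel
\[
\int e^{i(s-s')\xi}\,\partial_kf_\vartheta(\xi)\,|\widehat\varphi(\xi)|^{-2}\,d\xi .
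\]
The information is thus at most $C\|\mathsf K\|_{\rm HS}^2\le CT\|\partial_kf_\vartheta\|_2^2\le CTN^{-2\beta-1}$. Take $N=\lceil T^{1/(2\beta+1)}\rceil$ in (\ref{eq:vt}).

The constants do not depend on the finite set of times. By martingale convergence, the same bound on the Bayes risk holds when the whole path is observed.

\medskip\noindent\textbf{(2) The term $T^{-(4H+1)/(4H+4)}$.} Now let $\chi\in C_c^\infty(0,d)$ equal $1$ on $[d/4,d/2]$. Put $\xi_k=8\pi k/d$, $b=c_2N^{-2H-1}$, and
\begin{equation}\label{eq:family}
r_\vartheta(t)=r_*(t)+b\,\chi(|t|)\sum_{k=N+1}^{2N}\vartheta_k\cos(\xi_kt).
\end{equation}
The Fourier transform of the perturbation and its first $\beta$ derivatives are bounded by
\[
Cb\sum_{k=N+1}^{2N}\big(1+\big||\xi|-\xi_k\big|\big)^{-2H-3}\le Cc_2(1+|\xi|)^{-2H-1}.
\]
So $r_\vartheta\in\cF$ for small $c_2$. The cosines are orthogonal on $[d/4,d/2]$, so we can take $a=cb$. All these covariances vanish outside $(-d,d)$ and have the same value $v$ at $0$.

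Given $X$, the joint density of the durations is a product whose $k$-th factor depends on $X$ on $[t_{k-1}+d,t_k]$. For fixed times, these intervals and the point $0$ are at mutual distances at least $d$. The corresponding pieces of $X$ are independent. Hence the pairs $(L_k-d,X(t_k))$ are independent and identically distributed. They are independent of $X(0)$, whose law does not depend on $\vartheta$.

The density of one pair at $(u,z)$ is $h(d+u)\phi(z)\gamma_v(z)\overline S(u,z)$, where $\gamma_v$ is the $\mathcal N(0,v)$ density. If $D<\infty$, there is also a component $\gamma_v(z)\overline S(u,z)$ on the line $u=D-d$. By time reversal,
\[
\overline S(u,z)=\E S,\qquad S=\exp\Big(-\int_0^uh(d+u-s)\phi(Y_s)\,ds\Big),
\]
where $Y$ is $X$ conditioned on $X(0)=z$. With $r=r_\vartheta$, the process $Y$ has mean $zr(s)/v$ and covariance $r(s-s')-r(s)r(s')/v$.

Write $\lambda^j_s=h(d+u-s)\phi^{(j)}(Y_s)$. Formula (\ref{eq:interp}) gives
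\begin{equation}\label{eq:score}
\partial_k\overline S=b\int\chi(t)\cos(\xi_kt)K(t)\,dt .
\end{equation}
Here $K$ vanishes outside $(0,u)$, and on $(0,u)$
\[
K(t)=-\frac zv\,\E[S\lambda^1_t]+\frac{r(t)}v\,\E[S\lambda^2_t]-\frac1v\int_0^ur(s)\,\E[S\lambda^1_t\lambda^1_s]\,ds+\int_0^{u-t}\E[S\lambda^1_{s+t}\lambda^1_s]\,ds .
\]
With $w=1+u+|z|$ we have $|K|\le Cw\overline S$. We claim that
\begin{equation}\label{eq:mod}
\|K(\cdot+\tau)-K\|_{L^2(\R)}\le Cw^2\,\overline S\,\sqrt\tau\qquad(0<\tau\le1).
\end{equation}

Let $\Omega(t)=|r(t+\tau)-r(t)|$. Since $H>0$, Plancherel's theorem gives $\|\Omega\|_2^2\le C\tau\int|\xi|f_\vartheta^2\le C\tau$. Take $t$ and $t+\tau$ in $(0,u)$, and interpolate linearly between the means and covariances of the Gaussian families $(Y,Y_t)$ and $(Y,Y_{t+\tau})$. The law of $Y$, and hence $\E S$, is constant along the interpolation. The mean of the last coordinate changes by $|z|\Omega(t)/v$, and its variance by at most $2\Omega(t)$. Its covariance with $Y_s$ changes by at most $\Omega(t-s)+\Omega(t)$.

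By (\ref{eq:interp}), replacing $t$ by $t+\tau$ therefore changes $\E[S\lambda^1_t]$ and $\E[S\lambda^2_t]$ by at most
\[
C\overline S\Big\{\tau+w\,\Omega(t)+\int_0^u\Omega(t-s')\,ds'\Big\}.
\]
For $\E[S\lambda^1_t\lambda^1_s]$ one must add $C\overline S\,\Omega(t-s)$. Moving the upper limit of the last integral in $K$ costs $C\tau\overline S$. Minkowski's inequality bounds the $L^2$ norm of all these contributions by $Cw^2\overline S\sqrt\tau$. The two end intervals, each of length at most $\tau$, contribute at most $Cw\overline S\sqrt\tau$. This proves (\ref{eq:mod}).

Take $\tau=d/(16N)$. Then $|e^{i\xi_k\tau}-1|\ge1$ for $N<k\le2N$. For large $N$, the function $(\chi K)(\cdot+\tau)-\chi K$ is supported in $(0,d)$. Bessel's inequality applied to it, together with (\ref{eq:score}) and (\ref{eq:mod}), gives
\[
\sum_{k=N+1}^{2N}\big(\partial_k\log\overline S\big)^2\le Cb^2w^4/N .
\]
Since $\overline S\le e^{-cu}$, the expectation of $w^4$ is bounded. The data at horizon $T$ are a function of $X(0)$ and of the first $\lceil T/d\rceil$ pairs. So we may take
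\[
\mathcal I\le CTb^2/N\le CTN^{-4H-3}.
\]
With $N=\lceil T^{1/(4H+4)}\rceil$ we have $\mathcal I\le CN$. By (\ref{eq:vt}), the minimax risk is at least $cN^{-4H-1}\ge cT^{-(4H+1)/(4H+4)}$. \qed

\section*{References}
{\small
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Adler, R. J. and Taylor, J. E. (2007). \emph{Random Fields and Geometry}. Springer.
\item Barbieri, R., Matten, E. C., Alabi, A. A. and Brown, E. N. (2005). A point-process model of human heartbeat intervals: new definitions of heart rate and heart rate variability. \emph{Am. J. Physiol. Heart Circ. Physiol.} 288, H424--H435.
\item Bardet, J.-M. and Bertrand, P. R. (2008). A nonparametric estimator of the spectral density of a continuous-time Gaussian process observed at random times. arXiv:0805.0074.
\item Buchhave, P., Velte, C. M. and George, W. K. (2014). The effect of dead time on randomly sampled power spectral estimates. \emph{Exp. Fluids} 55, 1680.
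\item Chamberlain, G. (1986). Asymptotic efficiency in semi-parametric models with censoring. \emph{J. Econometrics} 32, 189--218.
\item Cox, D. R. (1972). The statistical analysis of dependencies in point processes. In \emph{Stochastic Point Processes} (P. A. W. Lewis, ed.), 55--66. Wiley.
\item Diggle, P. J., Menezes, R. and Su, T. (2010). Geostatistical inference under preferential sampling. \emph{J. R. Stat. Soc. C} 59, 191--232.
\item Geoga, C. J. and Beckman, P. G. (2025). Fast nonparametric spectral density estimation from irregularly sampled data. arXiv:2503.00492.
\item Gill, R. D. and Levit, B. Y. (1995). Applications of the van Trees inequality: a Bayesian Cram\'er--Rao bound. \emph{Bernoulli} 1, 59--79.
\item Jorgensen, F. J. N. and Johnson, S. G. (2026). Fundamental bounds and efficient estimation for dead-time-constrained event detection, with application to single-photon lidar. arXiv:2605.23210.
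\item Kass, R. E. and Ventura, V. (2001). A spike-train probability model. \emph{Neural Comput.} 13, 1713--1720.
\item Last, G. and Penrose, M. (2017). \emph{Lectures on the Poisson Process}. Cambridge University Press.
\item Lazar, A. A. (2004). Time encoding with an integrate-and-fire neuron with a refractory period. \emph{Neurocomputing} 58--60, 53--58.
\item Lii, K.-S. and Masry, E. (1994). Spectral estimation of continuous-time stationary processes from random sampling. \emph{Stochastic Process. Appl.} 52, 39--64.
\item Lin, H., Scharfstein, D. O. and Rosenheck, R. A. (2004). Analysis of longitudinal data with irregular, outcome-dependent follow-up. \emph{J. R. Stat. Soc. B} 66, 791--813.
\item Masry, E. (1978). Alias-free sampling: an alternative conceptualization and its applications. \emph{IEEE Trans. Inform. Theory} 24, 317--324.
\item Molchanov, I. and Zuyev, S. (2000). Variational analysis of functionals of Poisson processes. \emph{Math. Oper. Res.} 25, 485--508.
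\item \emph{On ignorability of preferential sampling in geostatistics} (2025). arXiv:2511.03158.
\item Shapiro, H. S. and Silverman, R. A. (1960). Alias-free sampling of random noise. \emph{J. Soc. Indust. Appl. Math.} 8, 225--248.
\item Srivastava, R. and Sengupta, D. (2010). Effect of inter-sample spacing constraint on spectrum estimation with irregular sampling. arXiv:1004.4686.
\item Srivastava, R. and Sengupta, D. (2013). Nonparametric spectrum estimation under the constraint of a minimum inter-sample spacing. \emph{Statist. Sinica} 23, 691--724.
\item Vannucci, G. and Teich, M. C. (1981). Dead-time-modified photocount mean and variance for chaotic radiation. \emph{J. Opt. Soc. Am.} 71, 164--170.
\end{list}}

\end{document}
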